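\documentclass[reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\tO}{\widetilde O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}

\begin{document}

\title{The cavity method at zero temperature: counting perfect matchings in regular expanders with few short cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayati and Nair showed that, at positive temperature and very large girth, free energy shifts determine the matching partition function within a factor $1+\epsilon$. We obtain this accuracy for the number of perfect matchings of a regular spectral expander of fixed degree $d\ge3$, bipartite or not. We assume that no connected subgraph with at most $\alpha\log n$ edges contains two cycles, for some fixed $\alpha>0$. This covers expanders of logarithmic girth and almost all $d$-regular graphs. For each fixed $A$, the number of perfect matchings can then be computed with relative error $n^{-A}$ in deterministic polynomial time. If the girth is at least $(1+\eta)\log_{d-1}n$ with $\eta>0$ fixed, we also prove an asymptotic formula. In the bipartite case it says that the number of perfect matchings is asymptotic to an explicit function of $n$ and $d$ divided by the square root of the number of spanning trees.
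\end{abstract}

\maketitle

\section{INTRODUCTION}

\subsection{Motivation}

The cavity method estimates a partition function from its free energy shifts, which measure the effect of removing a vertex or an edge. Zdeborov\'a and M\'ezard \cite{ZM} applied it to matchings, with weight $e^{-\beta}$ for each unmatched vertex, and counted the largest matchings by letting $\beta\to\infty$. Bayati and Nair \cite{BN} justified the method at finite $\beta$ in a strong sense. On a graph of large girth the shifts give the partition function itself within a factor $1+\epsilon$, which is much more than its exponential growth rate.

Their theorem does not reach perfect matchings. On a $d$-regular graph with $n$ vertices, and for $\epsilon\le1$, it needs girth at least $16de^{2\beta}\log n$. This diverges with $\beta$, and for $d\ge3$ it exceeds the Moore bound even at $\beta=0$. They proposed random regular graphs as a next case. Here we count perfect matchings within a factor $1+o(1)$ on a deterministic class that contains almost all regular graphs of each fixed degree $d\ge 3$.

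\subsection{The perfect matching problem}

Randomized approximation schemes for perfect matchings are known for bipartite graphs \cite{JSV} and for strong expanders \cite{ENO}, and a recent preprint treats all graphs \cite{OAI}. Much less is known deterministically. In bounded degree there are approximation schemes at positive temperature \cite{BGKNT}, and for matchings whose size is at most a fixed fraction, less than one, of the maximum \cite{JPSS}. For perfect matchings in bipartite expanders of bounded degree, Gamarnik and Katz \cite{GK} obtained a factor $(1+\epsilon)^n$. That factor has now been reached for all permanents \cite{DJ1}, as has $e^{o(n)}$ \cite{KLM}. A factor $1+\epsilon$ is available for classes of dense graphs \cite{Bar,Yi}.

For regular bipartite graphs of diverging girth, the cavity prediction for the number of perfect matchings is correct up to $e^{o(n)}$ \cite{ACFK}. At girth $g$ the error is $e^{O(n/g)}$ \cite{DJ2}. Sharper results concern moments and limit laws for random graphs \cite{BM,Jan,GJR}, or dense matrices \cite{McC,Yi}. We know of no earlier deterministic $1+o(1)$ approximation, by a polynomial-time algorithm or by a formula, that holds on the classes below.

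\subsubsection{Problem setup and notation}

Fix $d\ge3$, $0<\gamma\le1/2$ and $\alpha>0$, and put $q=d-1$. Throughout, $G=(V,E)$ is a simple $d$-regular graph with an even number $n$ of vertices and adjacency matrix $A_G$. It has $m_k$ matchings of size $k$, and $N_G=m_{n/2}$ perfect matchings.

Call $G$ a \emph{$\gamma$-expander} if every eigenvalue of $A_G$ has modulus at most $(1-\gamma)d$, apart from one copy of $d$ and, when $G$ is bipartite, one copy of $-d$. Call $G$ \emph{$g$-sparse} if every connected subgraph with at most $g$ edges contains at most one cycle. Let $\cG=\cG(d,\gamma,\alpha)$ be the class of $\gamma$-expanders that are $(\alpha\log n)$-sparse. For suitable $\gamma$ and $\alpha$, it contains a random $d$-regular graph with probability $1-o(1)$ \cite{Fri,Bor}, and it contains the Ramanujan graphs of Lubotzky, Phillips and Sarnak \cite{LPS}.

We always take $n$ large. Implied constants may depend on the fixed parameters, and $\tO$ also hides powers of $\log n$.

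\subsection{The results at zero temperature}

\begin{theorem}\label{th:alg}
For fixed $d,\gamma,\alpha$ and $A>0$, there is a deterministic polynomial-time algorithm that computes $N_G$ with relative error at most $n^{-A}$ for every $G\in\cG(d,\gamma,\alpha)$.
\end{theorem}

The exponent of the running time depends on $d,\gamma,\alpha$ and $A$, and is very large. When the girth is high enough, one determinant suffices. Let $\tau(G)$ be the number of spanning trees, and put
\[
\Lambda_d=\frac{(d-1)^{2d-2}}{\big(d^3(d-2)\big)^{(d-2)/2}}.
\]

\begin{theorem}\label{th:formula}
Fix $d,\gamma$ and $0<\eta\le1/2$. If $G$ is a $\gamma$-expander of girth at least $(1+\eta)\log_{d-1}n$, then
\[
N_G=\big(1+O(n^{-\eta/2})\big)\,\Lambda_d^{n/2}\times
\begin{cases}
\displaystyle\sqrt{\frac{2\pi(d-1)}{d(d-2)\,\tau(G)}}&\text{if $G$ is bipartite},\\[3mm]
\displaystyle\frac{2}{\sqrt{\det(dI+A_G)}}&\text{otherwise}.
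\end{cases}
\]
\end{theorem}

The bipartite graphs of \cite{LPS} have girth at least $\frac43\log_{d-1}n-O(1)$, so the theorem applies to them. As a small illustration, the formula gives $23.9$ for the Heawood graph, which has $24$ perfect matchings.

Both theorems follow from the smoothness of the matching numbers up to $k=n/2$. Put
\[
\mu_k=\big((n/2-k)!\big)^2m_k\quad\text{if $G$ is bipartite},\qquad \mu_k=(n-2k)!\,m_k\quad\text{otherwise}.
\]
We write $s=1-2k/n$ for the density of unmatched vertices, and $\cI$ for the set of its values in $[0,1/10]$.

\begin{theorem}\label{th:smooth}
For fixed $d,\gamma,\alpha$ and $A>0$, there is $C$ with the following property. For every sufficiently large $G\in\cG(d,\gamma,\alpha)$, some real polynomial $Q$ of degree at most $C\log n$ satisfies
\[
|\log\mu_k-Q(s)|\le n^{-A}\qquad\text{for all }s\in\cI.
\]
\end{theorem}

\begin{remark}
At zero temperature the cavity recursion does not contract. We replace correlation decay by the mixing of an alternating walk, which holds for every fixed matching (Section \ref{sec:walk}). Switching along this walk expresses a free energy shift as a local term, controlled in Section \ref{sec:few}, plus a small combination of shifts of larger sets. A bounded number of iterations gives Theorem \ref{th:smooth} (Section \ref{sec:shift}). Section \ref{sec:count} then extrapolates from positive $s$ to $s=0$.

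Short alternating paths were used to bound ratios of matching numbers in \cite{JS,GK,ENO}. Switching identities were iterated to high accuracy, for degree sequences, in \cite{LW}. Extrapolation is a standard tool in deterministic counting \cite{Bar,YZ}, where it rests on a zero-free region. Theorem \ref{th:smooth} takes the place of such a region.
\end{remark}

\section{The cavity formula on graphs with few cycles}\label{sec:few}

For a graph $H$ with $e(H)$ edges, define
\[
R_H(w)=\sum_{F\subset E(H)}w^{|F|}\prod_{v}(1-\deg_Fv).
\]
Only edge sets without a leaf contribute, so $R_H=1$ on a forest. The following is the loop expansion for matchings \cite{Nag,CC,WC}.

\begin{lemma}\label{le:loop}
With $w=p/(1-p)$, and with $M$ ranging over the matchings of $H$,
\[
\sum_M\big(p(1-p)\big)^{|M|}\prod_{v\notin V(M)}(1-p\deg_Hv)=(1-p)^{e(H)}R_H(w).
\]
\end{lemma}

\begin{proof}
It suffices to take $0<p<1$. Let $F$ contain each edge independently with probability $p$. The right side is $\mathbb E\prod_v(1-\deg_Fv)$. Write each factor as $(1-p\deg_Hv)-\sum_{e\ni v}(\mathbf 1_{e\in F}-p)$ and expand. A term has mean zero unless each selected edge is selected by both its ends. The remaining terms give the left side.
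\end{proof}

Until the end of Section \ref{sec:shift}, we assume $G\in\cG$ and put $g=\alpha\log n$. Let $\cC_0$ be the set of vertices on cycles of length at most $g/4$. We use the theorem of Bollob\'as and Szemer\'edi \cite{BS} that a graph with $v$ vertices and $v+x$ edges, $x\ge2$, has girth $O((v+x)x^{-1}\log x)$.

\begin{lemma}\label{le:sparse}
\begin{enumerate}
\item[(i)] A ball of radius at most $g/5$ contains at most one cycle. Two vertices are joined by at most two non-backtracking walks of any given length at most $g/5$. Also $2^{g/5}\le4n$.
\item[(ii)] Distinct cycles of length at most $g/4$ are more than $g/2$ apart, and $|\cC_0|\le g2^{-g/5}n$.
\item[(iii)] If $H\subset G$ has at most $u$ vertices and no tree component, then $e(H)-|V(H)|=O_d\big(\frac ug\log(2+\frac ug)\big)$.
\item[(iv)] $G$ has a perfect matching.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Two edges outside a breadth-first tree of the ball, with the tree paths to their ends, would form a connected subgraph with two cycles and at most $4g/5+2$ edges. In a unicyclic graph, a non-backtracking walk is determined by its ends, its length and its direction around the cycle. Counting walks now shows that a ball of radius $g/5$ has at least $2^{g/5}/4$ vertices.

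(ii) The separation is immediate from sparseness. Choose a vertex on each such cycle. The balls of radius $g/5$ about these vertices are disjoint, so there are at most $4n2^{-g/5}$ such cycles.

(iii) Discard the unicyclic components. Each remaining component has more than $g$ edges. The $g/4$-neighborhoods in $H$ of its cycles of length at most $g/4$ are disjoint and have $\Omega_d(g)$ vertices each. Deleting $O_d(u/g)$ edges therefore leaves girth greater than $g/4$. If the remaining excess $x$ of edges over vertices is at least $2$, then $x/\log x=O_d(u/g)$ by \cite{BS}.

(iv) By expansion, a set of at most $n/2$ vertices with fewer than $d$ outgoing edges has size less than $2/\gamma$. Its components are then trees or unicyclic, and each of these has at least $d$ outgoing edges. Thus $G$ is $d$-edge-connected, and Tutte's condition holds.
\end{proof}

\begin{lemma}\label{le:R}
If $H\subset G$ has cyclomatic number $O(1)$, then $|R_H(w)|$ lies between two positive constants on the complex disc $|w|\le2/3$.
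\end{lemma}

\begin{proof}
If the cyclomatic number is $x$, there are at most $8^x$ edge sets $F$ without a leaf, and each has $\prod_v|1-\deg_Fv|\le4^x$. Those with at most $g/4$ edges are unions of disjoint cycles. The cycles of $H$ of length at most $g/4$ are disjoint, so there are at most $x$ of them. If their lengths are $\ell_1,\ell_2,\dots$, then $R_H(w)=\prod_i(1+(-w)^{\ell_i})+O((2/3)^{g/4})$.
\end{proof}

\section{Convergence of the alternating walk}\label{sec:walk}

Fix $A>0$ and put $L=\lceil100(A+3)\gamma^{-1}\log n\rceil$. Let $r$ be an integer with
\begin{equation}\label{eq:r}
r=\Omega(\log n),\qquad d^{3r}\le2^{g/5}.
\end{equation}
Put $\theta=2^{-r/2}$. A cycle is \emph{short} if its length is at most $4r$, and $\cC\subset\cC_0$ is the set of vertices on short cycles. By Lemma \ref{le:sparse},
\begin{equation}\label{eq:small}
n^{-1/2}+d^{2r}/n+d^r|\cC|/n=\tO(\theta).
\end{equation}

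\subsection{Ghost vertices}

If $G$ is bipartite, call its two sides \emph{classes}, each \emph{opposite} to the other, and put $\nu=n/2$. Otherwise $V$ is a single class, opposite to itself, and $\nu=n$. For $s\in\cI$, add $j=s\nu$ \emph{ghosts} to each class. Join each ghost to the $\nu$ ordinary vertices of the opposite class, and call the result $\widehat G$. Distances between ordinary vertices are still measured in $G$. A vertex set is \emph{balanced} if it can be split into pairs from opposite classes.

Let $P(u,v)$ equal $p=(1-s)/d$ on edges of $G$, $1/\nu$ on ghost edges, and $0$ elsewhere. These are the edge marginals predicted by the cavity method. The matrix $P$ is symmetric and stochastic. On functions supported on $V$ with zero sum on each class, it acts as $pA_G$. On functions supported on ghosts with zero sum on each class, it vanishes. Its other eigenvalues are $1,-s$ and, in the bipartite case, $-1,s$. Hence
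\begin{equation}\label{eq:gap}
\|Pf\|\le(1-\gamma)\|f\|\quad\text{whenever $f$ sums to zero on each class of $\widehat G$}.
\end{equation}

Give a matching of $\widehat G$ the weight $y(M)=\prod_{e\in M}P(e)(1-P(e))$. Let $Z(S)$ be the total weight of the perfect matchings of $\widehat G-S$. Our free energy shifts are the ratios $Z(S)/Z(\emptyset)$. With $y_0=\nu^{-1}(1-\nu^{-1})$, and for distinct ghosts $a,b$ of opposite classes,
\begin{equation}\label{eq:mu}
Z(\emptyset)=\big(p(1-p)\big)^ky_0^{n-2k}\mu_k,\qquad Z(\{a,b\})=\big(p(1-p)\big)^{k+1}y_0^{n-2k-2}\mu_{k+1}.
\end{equation}

\subsection{Mixing}

Let $S$ be balanced, with $|S|=O(\log n)$, and fix a splitting of $S$ into opposite pairs. With these pairs, a perfect matching $M$ of $\widehat G-S$ defines an involution $v\mapsto Mv$ of all the vertices. Put $\pi(v)=1-P(v,Mv)\in[2/3,1]$.

The \emph{alternating walk} takes two kinds of steps in turn. A \emph{forced} step goes from $v$ to $Mv$. A \emph{free} step goes from $v$ to $u\ne Mv$ with probability $P(v,u)/\pi(v)$. Both kinds preserve the measure $\pi$. Let $W$ be the transition matrix of a free step followed by a forced step. It preserves classes.

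Let $\Sigma$ be the $\pi$-measure of a class. The numbers of ordinary edges and of ghost edges in $M$ are determined by $S$ and $s$. Thus $\Sigma$ does not depend on $M$. It differs from
\[
\Sigma_0=\nu\big(1+s-(1-s)p\big)
\]
by a linear polynomial in $s$ with coefficients $O(\log n)$.

\begin{lemma}\label{le:mix}
For every $M$ and all $u,v$ in the same class,
\[
\Big|\Big(\frac{I+W}2\Big)^t(u,v)-\frac{\pi(v)}\Sigma\Big|\le2e^{-\gamma t/4}.
\]
Moreover $W^t(u,v)=O(\sqrt t/n)$ for $t\ge2\gamma^{-1}\log n$.
\end{lemma}

\begin{proof}
For a real function $f$ on a class,
\[
\langle f,(I-W)f\rangle_\pi=\sum_vf(v)^2-\sum_{v,u}f(v)P(v,u)f(Mu).
\]
This is unchanged when a constant is added to $f$. By \eqref{eq:gap} it is at least $\gamma\min_c\|f-c\|^2$, which is at least $\gamma\|f\|_\pi^2$ when $f$ has $\pi$-mean zero. Since $\|Wf\|_\pi\le\|f\|_\pi$, such an $f$ satisfies $\|\frac12(I+W)f\|_\pi^2\le(1-\gamma/2)\|f\|_\pi^2$. Apply this to $f=\mathbf 1_v-\pi(v)/\Sigma$. The last assertion follows from the entrywise inequality $(\frac{I+W}2)^{2t}\ge\binom{2t}t4^{-t}W^t$.
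\end{proof}

\subsection{Switching}

Let $a\ne b$ be vertices such that $S\triangle\{a,b\}$ is also balanced. An \emph{$M$-walk from $a$} is a trajectory of the alternating walk, started as follows. If $a\notin S$, the first step is forced. If $a\in S$, the first step counts as free and goes to $v\notin S$ with probability $P(a,v)$; with the remaining probability there is no walk. An \emph{$M$-walk from $a$ to $b$} is an $M$-walk from $a$ whose reversal is an $M$-walk from $b$.

Put $\ell_0=2$ if exactly one of $a,b$ is in $S$, and $\ell_0=3$ otherwise. For a walk $\Gamma$ of length $\ell_0+2\ell$ with $0\le\ell\le L$, let $\omega(\Gamma)=\binom L\ell2^{-L}$. For other lengths let $\omega(\Gamma)=0$. The weight of an $M$-walk from $a$ to $b$ is
\[
\phi_M(\Gamma)=\omega(\Gamma)\prod_{e\text{ free}}P(e)\prod_{e\text{ forced}}(1-P(e))^{-1}.
\]
Apart from $\omega$, the segments from $u$ to $v$ that have $2t+1$ steps, the first and last forced, have total weight $W^t(Mu,v)/\pi(v)$. Removing any free end steps from $\Gamma$ leaves such a segment, with $t=\ell+1$ if $a,b\notin S$ and $t=\ell$ otherwise. Lemma \ref{le:mix} therefore gives, for every $M$,
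\begin{equation}\label{eq:total}
\sum_\Gamma\phi_M(\Gamma)=\frac\psi\Sigma\big(1+O(n^{-A-1})\big),\qquad \psi=\prod_{u\in\{a,b\}\cap S}\ \sum_{v\notin S}P(u,v).
\end{equation}

Call $\Gamma$ \emph{good} if it repeats no vertex and has no interior vertex in $S$, and \emph{bad} otherwise. The forced steps of a good walk are edges of $M$, so
\begin{equation}\label{eq:switch}
\sum_My(M)\sum_{\Gamma\text{ good}}\phi_M(\Gamma)=\sum_\Gamma\omega(\Gamma)\,Z(S\cup\Gamma)\prod_{e\in\Gamma}P(e)=:X.
\end{equation}
The second sum is over the paths of $\widehat G$ from $a$ to $b$ with no interior vertex in $S$. In particular, \emph{$X$ is the same for $S$ and for $S\triangle\{a,b\}$.}

We next bound the bad walks. A \emph{jump} is a free step along a ghost edge. A time $t$ is \emph{early} for a walk if $t\le r$ and none of its first $t$ steps is a jump. Let $\cE_a$ be the set of vertices that an $M$-walk from $a$ can visit at an early time $t\ge1$. Call $M$ \emph{clear} if $\cE_a$ and $\cE_b$ avoid $S\cup\cC$, and $\cE_a\cup\{a\}$ is disjoint from $\cE_b\cup\{b\}$.

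\begin{lemma}\label{le:bad}
If $M$ is clear, the bad $M$-walks from $a$ to $b$ have total weight $\tO(\theta/n)$. This also holds if $a\in S$ and the first edge is prescribed, both in the walks and in the definition of $\cE_a$.
\end{lemma}

\begin{proof}
Run an $M$-walk $v_0,v_1,\dots$ from $a$ for $2L+3$ steps, stopping if it enters $S$. Let $t_0<t$, condition on the first $t_0$ steps, and let $\mathcal B$ be the event that $t-t_0>r$ or that one of the steps $t_0+1,\dots,t$ is a jump. We claim that, for every vertex $z$,
\begin{equation}\label{eq:spread}
\Pr(\mathcal B,\ v_t=z)=\tO(\theta),\qquad \Pr(\mathcal B,\ v_t\in\cC)=\tO(\theta).
\end{equation}
The probability of jumping to a given vertex at a given time is at most $3/n$. As $\pi$ is preserved, the probability of jumping at a given time and having $v_t=z$ is $O(1/n)$. By \eqref{eq:small}, this deals with jumps. Without a jump, $v_{t-r},\dots,v_{t-1}$ is a non-backtracking walk in $G$. Each of its free steps has probability at most $1/2$, so given $v_{t-r}$ it has probability $O(\theta)$. There are at most $d$ choices of $v_{t-1}$ given $v_t=z$, and at most two walks for each. Finally, a ball of radius $r$ has at most $4r$ vertices of $\cC$. This proves \eqref{eq:spread}.

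Taking $t_0=0$ and using clearness, we see that the walk enters $S\cup\cC$ with probability $\tO(\theta)$. If it does not, then $\mathcal B$ holds at its first repetition $v_t=v_{t_0}$, since otherwise it would have traversed a short cycle. So repetitions have probability $\tO(\theta)$. Now run an independent $M$-walk from $b$. The two walks cannot visit a common vertex at times that are both early. Applying \eqref{eq:spread} to one walk given the other shows that they meet with probability $\tO(\theta)$.

Return to walks from $a$ to $b$. Those with $\ell<L/4$ have total weight $O(e^{-L/8})$. Any other bad walk has at least $L/2$ steps, and at most two positions witness its badness. It thus contains a segment of $2\lfloor L/20\rfloor+1$ steps, the first and last forced, that avoids these positions and both ends. Given the rest of the walk, the total weight of this segment is $\tO(1/n)$ by Lemma \ref{le:mix}. The weights of the two remaining pieces are their probabilities as $M$-walks from $a$ and from $b$. One of these pieces enters $S$ or repeats a vertex, or the two meet. Summing over their lengths completes the proof.
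\end{proof}

\subsection{Closed sets}

Call $U\subset V$ \emph{closed} if no non-backtracking walk in $G$ of length at most $4r$ starts in $U$, has its second vertex outside $U$, and ends in $U\cup\cC$. Let $\partial U$ be the set of vertices of $V\setminus U$ with a neighbor in $U$. If $U$ is closed, each of them has exactly one neighbor in $U$ and none in $\partial U$. A \emph{port} of $U$ is a vertex of $\partial U$ or a ghost.

\begin{lemma}\label{le:closed}
Suppose that $S$ consists of a closed set $U$ and some of its ports, and that $a,b$ are ports. Then
\[
\sum_My(M)\sum_{\Gamma\text{ bad}}\phi_M(\Gamma)=\tO(\theta/n)\,Z(S).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{le:bad} and \eqref{eq:total}, it suffices to show that the matchings that are not clear have weight $\tO(\theta)Z(S)$.

If $a$ is a ghost in $S$, then $\cE_a$ is empty. If $a\in\partial U$, prefix the early part of a walk from $a$ with the edge from $U$ to $a$. This gives a non-backtracking walk of $G$ leaving $U$, possibly followed by a forced step to a ghost. By closedness, it meets no further vertex of $U\cup\partial U\cup\cC$, and two such walks through different vertices of $\partial U$ are disjoint outside $U$. If $a$ is a ghost outside $S$, the early part proceeds in the same way from $Ma$. Hence $M$ is clear unless one of the following holds.
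\begin{enumerate}
\item[(a)] One of $a,b$ is a ghost outside $S$, matched to a vertex within distance $2r+1$ of $U$ or within distance $r$ of $\cC$.
\item[(b)] Case (a) fails, and $a,b$ are ghosts outside $S$, matched to vertices within distance $2r$ of each other.
\end{enumerate}

Let $S^*$ be any balanced set of size $O(\log n)$, and let $u\in V\setminus S^*$. Call an edge $uv$ of $G$ an \emph{exit} for $S^*$ if no non-backtracking walk of length at most $r$ that starts with $uv$ visits $S^*\cup\cC$ after time $0$. If $u$ has an exit and $z\notin S^*$ is a ghost of the opposite class, then
\begin{equation}\label{eq:apriori}
Z(S^*\cup\{u,z\})=O(Z(S^*)).
\end{equation}
To see this, consider $X$ for the endpoints $u,z$. Computed from $S^*$, it is $O(Z(S^*)/n)$ by \eqref{eq:total}. When computing it from $S^*\cup\{u,z\}$, keep only walks that start with $uv$. Their total weight is $\Omega(1/n)$, and every matching is clear. Thus $X=\Omega(Z(S^*\cup\{u,z\})/n)$.

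Every $u\in V\setminus S$ has an exit for $S$. Otherwise three different edges at $u$ start non-backtracking walks of length at most $r+1$ to $U\cup\cC$. Any two of these join into a non-backtracking walk through $u$. Since $U$ is closed, all three end in $\cC$. They end on the same short cycle, the only cycle within distance $g/5$ of $u$. A non-backtracking walk between two vertices of the cycle of a unicyclic graph stays on that cycle. So all three edges at $u$ lie on it, which is impossible.

By \eqref{eq:apriori}, the matchings containing a given ghost edge have weight $O(Z(S)/n)$. Case (a) thus has weight $\tO(\theta)Z(S)$ by \eqref{eq:small}. In case (b), let $u=Ma$ and $u'=Mb$. The ball of radius $r$ about $u$ is a tree that avoids $S\cup\cC$, so $u$ has an exit for $S\cup\{b,u'\}$. Two applications of \eqref{eq:apriori} give weight $O(Z(S)/n^2)$ for each of the $O(nd^{2r})$ pairs $u,u'$.
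\end{proof}

\section{Validity of the free energy shifts down to zero temperature}\label{sec:shift}

A bad walk adds vertices to the removed set, and we need a class of sets that survives this operation. Let $\kappa(S)$ be the number of components of $G[S\cap V]$, and let $\kappa_0(S)$ be the number of those that are trees. Fix a large constant $C_1=C_1(d,\alpha)$. For an integer $i\ge1$, call $S$ \emph{$i$-scattered} if
\begin{equation}\label{eq:scatter}
\kappa(S)-\kappa_0(U)\le iC_1\frac{L+|U|}{\log n}\qquad\text{whenever }S\cap V\subset U\subset V.
\end{equation}
Thus it takes many vertices to merge components of $S$ or to attach them to cycles. Enlarging $S$ without increasing $\kappa$ preserves this property. Call $S$ \emph{$i$-tame} if it is balanced and $i$-scattered, and $|S|\le10^iL$. The index $i$ will be bounded. Constants may depend on it unless we say otherwise.

We now let $s$ vary. Sets that differ by a permutation of the ghosts within classes have the same value of $Z$, and we identify them. A set \emph{exists} at $s$ if there are enough ghosts to form it.

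Given $i$ and $r$, and nonnegative functions $Y,Y'$ on a subset of $\cI$, write $Y\approx Y'$ if
\begin{equation}\label{eq:approx}
Y-Y'=\sum_{S'}c_{S'}(s)Z(S')+\tO(n^{-A-1})Y,\qquad \sum_{S'}|c_{S'}(s)|Z(S')=\tO(\theta)Y.
\end{equation}
Here $S'$ ranges over $(i+1)$-tame sets. Each $c_{S'}$ is a polynomial of degree $O(\log n)$ that vanishes at the points of the domain where $S'$ does not exist. Implied constants will be uniform over all sets considered.

The relation implies $Y'=(1+\tO(\theta))Y$. It is therefore symmetric and can be chained $O(\log n)$ times. Such relations can be added. They can be multiplied by a nonnegative polynomial of degree $O(\log n)$, and the product holds trivially at the zeros of that polynomial.

Call $f$ \emph{regular} if it is positive on $[0,1/10]$, holomorphic on the disc $|s|\le1/5$, and satisfies $\max|f|\le n^{O(1)}\min|f|$ on that disc. A Taylor polynomial of degree $O(\log n)$ then approximates $f$ on $[0,1/10]$ with relative error $n^{-A-1}$. So relations may also be multiplied by regular functions, and regular factors are allowed in the coefficients. On the disc we have $|p|\le2/5$ and $|p/(1-p)|\le2/3$. The functions $\Sigma^{\pm1}$, $\Sigma_0^{\pm1}$, and $p^x(1-p)^{x'}$ for integers $x,x'=O(\log n)$, are regular.

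\begin{lemma}\label{le:key}
There is $c_1>0$, independent of $i$, such that the following holds with $r=\lfloor c_1i^{-1}\log n\rfloor$. For each $i$-tame $S$, some polynomial $f_S$ of degree $O(\log n)$ satisfies $Z(S)\approx f_SZ(\emptyset)$ wherever $S$ exists.
\end{lemma}

We first deduce the smoothness theorem, and then prove the lemma.

\begin{proof}[Proof of Theorem \ref{th:smooth}]
Let $\theta_i$ be the value of $\theta$ at index $i$. Because the harmonic series diverges, there is a constant $D$ with $\theta_1\cdots\theta_D=O(n^{-A-1})$. We show, for $i=D+1,\dots,1$, that every $i$-tame $S$ has a polynomial $Q_{i,S}$ of degree $O(\log n)$ with
\[
|Z(S)-Q_{i,S}Z(\emptyset)|\le\epsilon_iZ(S)\quad\text{wherever $S$ exists}.
\]
Start with $Q_{D+1,S}=0$ and $\epsilon_{D+1}=1$. Given Lemma \ref{le:key}, take $Q_{i,S}=f_S+\sum_{S'}c_{S'}Q_{i+1,S'}$. By \eqref{eq:approx}, we can take $\epsilon_i=\tO(\theta_i\epsilon_{i+1}+n^{-A-1})$. Thus $\epsilon_1=\tO(n^{-A-1})$.

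A pair $\{a,b\}$ of opposite ghosts is $1$-tame and exists for every $s>0$ in $\cI$. By Lemma \ref{le:sparse}(iv), $Z(\emptyset)>0$. So $Z(\{a,b\})/Z(\emptyset)$ is approximated by a polynomial with relative error $\epsilon_1$. This ratio is also $1+\tO(\theta_1)$, by \eqref{eq:total}, \eqref{eq:switch} and Lemma \ref{le:closed} with $U=\emptyset$. A bounded number of terms of the series for $\log(1+z)$ therefore approximates its logarithm within $\tO(n^{-A-1})$.

The function $\log(p(1-p))$ is holomorphic and bounded on $|s|\le1/5$. By \eqref{eq:mu}, $\log\mu_{k+1}-\log\mu_k$ is thus within $\tO(n^{-A-1})$ of a polynomial in $k$ of degree $O(\log n)$. Summing over $k$ raises the degree by one and gives error $\tO(n^{-A})$. Since $A$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Proof of Lemma \ref{le:key}}

We enclose $S$ in a closed set, and compare the boundary conditions of that set by switching.

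\begin{lemma}\label{le:hull}
Let $c_1$ be small enough, independently of $i$, and let $r$ be as in Lemma \ref{le:key}. Then \eqref{eq:r} holds, and every $i$-tame $S$ has a closed set $U\supset S\cap V$ such that $|U\setminus S|\le10^iL$, $\kappa(U)\le\kappa(S)$, and $G[U]$ has cyclomatic number $O(1)$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:r} is clear. Put $B=10^iL$ and $\chi(U)=|U|-e(G[U])$. Apply Lemma \ref{le:sparse}(iii) to the components of $G[U]$ that are not trees, and note that $\log(2+2B/g)=O(i)$. With \eqref{eq:scatter}, this gives
\begin{equation}\label{eq:chi}
\kappa(S)-\chi(U)\le C_2\,iB/\log n\qquad\text{if }U\supset S\cap V\text{ and }|U|\le2B,
\end{equation}
where $C_2$ does not depend on $i$.

Start from $U=S\cap V$, for which $\chi(U)\le\kappa(S)$. While $U$ is not closed, add an offending walk. If that walk ends outside $U$, also add the short cycle through its end. Such a round adds at most $8r$ vertices and does not increase $\kappa$. Every new vertex has at least two neighbors in the enlarged set, and some edge joins a new vertex to an old one. Hence each round lowers $\chi$ by at least one.

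As long as $|U|\le2B$, \eqref{eq:chi} bounds the number of added vertices by $8c_1C_2B$. This is at most $B/2$ for small $c_1$, so the process ends before $|U|$ can exceed $2B$. The final cyclomatic number $\kappa(U)-\chi(U)$ is $O(1)$ by \eqref{eq:chi}.
\end{proof}

\begin{lemma}\label{le:scatter}
In the setting of \eqref{eq:total}, suppose that $S$ is $i$-scattered. For every $M$, the walks $\Gamma$ for which $S\cup\Gamma$ is not $(i+1)$-scattered have total weight $O(n^{-A-2})$.
\end{lemma}

\begin{proof}
The weight of $\Gamma$ is at most $\frac32\omega(\Gamma)$ times its probability as an $M$-walk from $a$. It suffices to bound the probability for each length $m\le2L+3$.

A jump to an ordinary vertex $v$ has \emph{seed} $v$. A jump to a ghost $v\notin S$ has seed $Mv$. Given the past, a specified seed occurs at a specified time with probability at most $3/n$. Each component of $G[(S\cup\Gamma)\cap V]$ contains a vertex of $S$, a seed, or the first ordinary vertex of $\Gamma$. If there are $h$ seeds, counted with repetition, then $\kappa(S\cup\Gamma)\le\kappa(S)+h+1$.

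Suppose that $U$, of size $u$, shows that $S\cup\Gamma$ is not $(i+1)$-scattered. Call a seed \emph{fresh} if its component in $G[U]$ contains no vertex of $S\cup\cC_0$ and no earlier seed. Let $x$ be the number of other seeds, and let $U_1$ be the union of the components that meet $S$. A component that avoids $\cC_0$ is a tree or has more than $g/4$ vertices. Hence
\[
\kappa_0(U)\ge\kappa_0(U_1)+h-x-4u/g.
\]
Applying \eqref{eq:scatter} to $S$ and $U_1$, we obtain $x+1+4u/g>C_1(L+u)/\log n$. For large $C_1$ this implies
\begin{equation}\label{eq:x}
x\ge C_1(L+u)/(2\log n).
\end{equation}
Delete from $U$ the components containing neither a seed nor a vertex of $S$. This preserves $x$ and \eqref{eq:x}. Since $x\le m$, we have $u=O(\log^2n)$.

Fix $u$ and $x$. There are at most $3^m$ choices for the times of the fresh and the other seeds, and $n^{h-x}$ for the positions of the fresh seeds. At most $x$ components contain neither a fresh seed nor a vertex of $S$. Each of them meets $\cC_0$, so roots for them can be chosen in at most $(1+|\cC_0|)^x$ ways. Exploring from these roots, the fresh seeds and $S\cap V$ determines $U$ after at most $du$ binary choices. The other seeds then have at most $u^x$ positions. The total probability is at most
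\[
9^m2^{du}\big(u(1+|\cC_0|)/n\big)^x.
\]
By Lemma \ref{le:sparse}(ii), the quantity in parentheses is at most $n^{-c_0}$, with $c_0=\min(\alpha/10,1/2)$. By \eqref{eq:x}, the whole bound is $O(e^{-L-u})$ once $C_1=C_1(d,\alpha)$ is large. Sum over $u$ and $x$.
\end{proof}

\begin{lemma}\label{le:move}
Let $U$ be closed and $i$-scattered. Let $S_1$ and $S_2=S_1\triangle\{a,b\}$ be balanced sets of size at most $6\cdot10^iL$, each consisting of $U$ and some of its ports. Wherever $S_1\cup S_2$ exists,
\[
(1-p)^{|S_1\cap\partial U|}Z(S_1)\approx(1-p)^{|S_2\cap\partial U|}Z(S_2).
\]
\end{lemma}

\begin{proof}
Let $S$ be either set; it is $i$-scattered. Put $\psi_0=(1-p)^{|\{a,b\}\cap S\cap\partial U|}$. Since $X$ is the same for both sets, it suffices to prove $X\approx\psi_0Z(S)/\Sigma_0$. By \eqref{eq:total} and \eqref{eq:switch},
\begin{equation}\label{eq:X}
X=\frac\psi\Sigma Z(S)\big(1+O(n^{-A-1})\big)-\sum_My(M)\sum_{\Gamma\text{ bad}}\phi_M(\Gamma).
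\end{equation}
As $U$ is closed, $\psi=\psi_0+\tO(1/n)$. Thus $\psi/\Sigma-\psi_0/\Sigma_0$ is $\tO(n^{-2})$, and it is a polynomial times a regular function. It is an admissible coefficient of $Z(S)$ in \eqref{eq:approx}.

The double sum in \eqref{eq:X} has nonnegative terms and is $\tO(\theta/n)Z(S)$ by Lemma \ref{le:closed}. Each set $S\cup\Gamma$ is balanced and has size at most $10^{i+1}L$. By Lemma \ref{le:scatter}, the terms for which it is not $(i+1)$-tame contribute $O(n^{-A-2})Z(S)$, and we put them in the error.

Fix one of the other walks $\Gamma$. Each of its vertices outside $S$ lies on a forced step, so $\Gamma$ prescribes $M$ on these vertices and imposes no other condition. The sum over $M$ is therefore $Z(S\cup\Gamma)$ times a constant multiple of $p^x(1-p)^{x'}$, with $x,x'=O(L)$. Group the walks that differ by a permutation of the ghosts outside $S\cup\{a,b\}$. The size of a group is a product of falling factorials in $j=s\nu$. It has degree $O(L)$ and vanishes when there are too few ghosts. So the double sum has the form required in \eqref{eq:approx}.
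\end{proof}

\begin{proof}[Proof of Lemma \ref{le:key}]
Take $U$ from Lemma \ref{le:hull}; it is $i$-scattered. Choose $T_0\subset\partial U$ with $|T_0|\le|U|$ such that $U\cup T_0$ is balanced. In the non-bipartite case at most one vertex is needed. In the bipartite case, if $U$ has a surplus of $x$ vertices in one class, then at least $dx$ edges leave $U$ from that class, and their outer ends are distinct. Put $Y=(1-p)^{|T_0|}Z(U\cup T_0)$.

Let $J$ range over the matchings of $\widehat G-S$ that cover $U\setminus S$ and whose edges all meet $U$. Write $S\cup V(J)=U\cup T_J$, where $T_J$ is a set of at most $2\cdot10^iL$ ports. Then
\[
Z(S)=\sum_Jy(J)Z(U\cup T_J).
\]
We can change $T_J$ into $T_0$ by toggling the elements of $T_J\triangle T_0$ two at a time, keeping the set balanced. Apply Lemma \ref{le:move} at each of these $O(\log n)$ moves, and group the $J$ by permutations of the ghosts as before. This gives
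\[
Z(S)\approx\rho_SY,\qquad \rho_S=\sum_Jy(J)(1-p)^{-|T_J\cap\partial U|},
\]
and $\rho_S$ is a polynomial in $s$ of degree $O(\log n)$. The same argument, with the same $U$ and $T_0$, gives $Z(\emptyset)\approx\rho_\emptyset Y$.

It remains to divide by $\rho_\emptyset$. In that sum an edge inside $U$ has weight $p(1-p)$, and an edge to $\partial U$ has weight $p$. Matching $h$ given vertices of one class to ghosts has total weight
\begin{equation}\label{eq:fall}
j(j-1)\cdots(j-h+1)\,y_0^h\le s^h.
\end{equation}
Let $\rho_*$ be the polynomial obtained by using $s^h$ instead. A vertex $v$ not matched inside $U$ then has total weight $p(d-\deg_{G[U]}v)+s=1-p\deg_{G[U]}v$. By Lemma \ref{le:loop},
\[
\rho_*=(1-p)^{e(G[U])}R_{G[U]}\big(p/(1-p)\big).
\]
By Lemma \ref{le:R}, $\rho_*$ is regular, and its logarithmic derivative is $O(\log n)$ on $[0,1/10]$.

For $s\ge n^{-1/2}$, the two sides of \eqref{eq:fall} agree within a factor $1+\tO(n^{-1/2})$. For smaller $s$, keeping only the terms without ghosts gives $(1-s)^{|U|}\rho_*(0)\le\rho_\emptyset(s)\le\rho_*(s)$. In both cases $\rho_\emptyset=(1+\tO(n^{-1/2}))\rho_*$. Hence $\rho_\emptyset Y\approx\rho_*Y$, the difference being a small polynomial multiple of $Z(U\cup T_0)$. We conclude that $Z(S)\approx(\rho_S/\rho_*)Z(\emptyset)$. Replacing $1/\rho_*$ by a Taylor polynomial gives $f_S$.
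\end{proof}

\section{Counting perfect matchings}\label{sec:count}

\begin{lemma}\label{le:extra}
For all $C,\epsilon>0$ there is $\delta>0$ such that, for large $n$, every real polynomial $Q$ of degree at most $C\log n$ satisfies
\[
|Q(0)|\le n^\epsilon\max\{|Q(s)|:s\in\cI,\ s\ge\delta\}.
\]
\end{lemma}

\begin{proof}
The points of $\cI$ are $2/n$ apart and $(\deg Q)^2=o(n)$. By Markov's inequality for derivatives, the supremum of $|Q|$ on $[\delta,1/10]$ is at most twice the displayed maximum. For small $\delta$, the extremal property of Chebyshev polynomials bounds $|Q(0)|$ by $\exp(10\sqrt\delta\deg Q)$ times that supremum.
\end{proof}

\subsection{Proof of Theorem \ref{th:alg}}

Jain, Perkins, Sah and Sawhney \cite{JPSS} give a deterministic algorithm with the following guarantee. For fixed $d$ and $\delta>0$, it approximates $m_k$ with relative error $\epsilon$ in time $(n/\epsilon)^{O(1)}$, provided that the maximum degree is at most $d$ and that $k$ is at most $1-\delta$ times the matching number.

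Small graphs are handled by enumeration, and we may take $A$ to be an integer. Take $C$ and $Q$ from Theorem \ref{th:smooth} with error $n^{-A-2}$, and $\delta$ from Lemma \ref{le:extra} with $\epsilon=1$. For each $s\in\cI$ with $s\ge\delta$, compute a rational $x_s$ within $n^{-A-2}$ of $\log\mu_k$. By linear programming, find a polynomial $\widetilde Q$ of degree at most $C\log n$ with $|\widetilde Q(s)-x_s|\le2n^{-A-2}$ at all these points. The program is feasible because $Q$ is a solution.

At these points $|\widetilde Q-Q|\le4n^{-A-2}$. Lemma \ref{le:extra} and $\mu_{n/2}=N_G$ now give $|\widetilde Q(0)-\log N_G|\le5n^{-A-1}$. The algorithm outputs $\exp\widetilde Q(0)$ to sufficient precision. \qed

\subsection{Proof of Theorem \ref{th:formula}}

Now put $g=\lceil(1+\eta)\log_qn\rceil$, so that the girth is at least $g$ and Theorem \ref{th:smooth} applies. Let $n_\ell$ be the number of rooted, oriented, cyclically non-backtracking closed walks of length $\ell$. The Ihara zeta function is defined by $\log\zeta(u)=\sum_\ell n_\ell u^\ell/\ell$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A_G$, then \cite{Bass}
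\begin{equation}\label{eq:ihara}
\zeta(u)^{-1}=(1-u^2)^{(d-2)n/2}\prod_{i=1}^n(1-\lambda_iu+qu^2).
\end{equation}
The square root of a zeta function is known to correct the cavity formula for averages over large graph covers \cite{MT}. We need the corresponding statement for $G$ itself.

By the Heilmann--Lieb theorem \cite{HL}, $Z_G(\lambda):=\sum_km_k\lambda^k=\prod_{i=1}^{n/2}(1+\lambda x_i^2)$ with $0\le x_i\le2\sqrt q$. Lemma \ref{le:loop} gives
\begin{equation}\label{eq:ZG}
Z_G(\lambda)=s^{-n}(1-p)^{dn/2}R_G(w),\qquad s=1-dp=\frac{1-qw}{1+w},\qquad\lambda=\frac{p(1-p)}{s^2}.
\end{equation}

\begin{lemma}\label{le:zeta}
For fixed $\delta>0$, uniformly over complex $|w|\le(1-\delta)/q$,
\[
\log R_G(w)=\tfrac12\log\zeta(-w)+\tO(n^{-\eta})\qquad\text{and}\qquad\log R_G(w)=O(n^{(1-\eta)/2}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ZG}, $R_G(w)=(1+w)^{(d-2)n/2}\prod_i((1-qw)^2+wx_i^2)$. The roots of each quadratic factor have modulus $1/q$. So the coefficient of $w^\ell$ is $O(nq^\ell)$ in $\log R_G(w)$, as it is in $\log\zeta(-w)$. It thus suffices to compare coefficients with $\ell=O(\log n)$.

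A non-backtracking walk of length less than $g/2$ is determined by its ends. Hence
\begin{equation}\label{eq:walks}
\text{two given vertices are joined by $O(q^{t-g/2})$ non-backtracking walks of length $t\ge g/2$.}
\end{equation}
In particular $n_\ell=O(nq^{\ell-g/2})$, so the second assertion follows from the first.

The terms of $R_G$ factor over the components of $F$. By the formal cluster expansion, the coefficient of $w^\ell$ in $\log R_G$ is a sum over tuples of connected leafless subgraphs that have $\ell$ edges in total and a connected union $H$. By \cite{BS}, $H$ has bounded cyclomatic number. It has boundedly many leafless subgraphs, and each tuple has at most $\ell/g$ members. So each $H$ contributes $O(1)$. Likewise, the closed walks with trace $H$ contribute $\tO(1)$ to $n_\ell$, since such a walk is determined by its positions at $O(\ell/g)$ times.

An $\ell$-cycle contributes $(-1)^\ell$ to both series. A shorter cycle contributes only if its length divides $\ell$, and that length is then at most $\ell-g$. There are $O(nq^{\ell-g})$ such cycles. Any other $H$ contains a subgraph $H_0$ of one of two kinds: two edge-disjoint cycles joined by a path, possibly of length zero, or three internally disjoint paths with common ends. In the second kind, two of the paths have length at least $g/2$. In either case, two uses of \eqref{eq:walks} show that $H_0$ has $O(nq^{e(H_0)-g})$ embeddings in $G$. Each extends to $H$ in at most $q^{e(H)-e(H_0)}$ ways. There are $\tO(1)$ isomorphism types of $H$, each being a subdivision of a bounded multigraph. So the coefficients differ by $\tO(nq^{\ell-g})=\tO(n^{-\eta}q^\ell)$.
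\end{proof}

Fix $\delta>0$ for the moment, and let $s=1-2k/n\in\cI$ with $s\ge\delta$. Define $p,w,\lambda$ by \eqref{eq:ZG}, so that $qw\le1-\delta$. Draw a matching of $G$ with probability proportional to $\lambda^{|M|}$. Its size is a sum of independent Bernoulli variables. Differentiate \eqref{eq:ZG}, using
\[
\frac{\mathrm dp}{\mathrm d\log\lambda}=\frac{ps}{1+qw},
\]
Lemma \ref{le:zeta} with $\delta/2$, and Cauchy's estimates. The size has mean $k+O(n^{(1-\eta)/2})$ and variance $\frac{ns(1-s)}{2(1+qw)}+O(n^{1/2})$.

For a sum of independent Bernoulli variables with variance $\sigma^2$, each point probability differs from the corresponding normal density by $O(\sigma^{-2})$; see \cite{Pit}. Since $m_k=Z_G(\lambda)\lambda^{-k}\Pr(|M|=k)$, we obtain
\[
m_k=\big(1+\tO(n^{-\eta})\big)\,s^{-sn}p^{-k}(1-p)^{dn/2-k}\sqrt{\frac{(1+qw)\,\zeta(-w)}{\pi ns(1-s)}}.
\]
The exponential factor before the square root is the prediction of \cite{ZM}. By Stirling's formula,
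\begin{equation}\label{eq:Phi}
\mu_k=\big(1+\tO(n^{-\eta})\big)\Phi(s),\qquad
\Phi(s)=\Big(\frac\nu e\Big)^{sn}p^{-k}(1-p)^{dn/2-k}\sqrt{\frac{\xi\,(1+qw)\,\zeta(-w)}{1-s}},
\end{equation}
where $k=(1-s)n/2$, and $\xi=\pi ns$ if $G$ is bipartite and $\xi=2$ otherwise.

For $s\in[0,1/10]$ and every eigenvalue $\lambda_i\ne-d$, expansion gives
\[
1+\lambda_iw+qw^2\ge(1-w)(1-qw)+\gamma dw\ge\gamma/2.
\]
In the bipartite case, the eigenvalue $-d$ contributes $(1-w)(1-qw)=s(1-w^2)$ to $\zeta(-w)^{-1}$, and its zero cancels that of $\xi$. So $\log\Phi$ is holomorphic and $O(n\log n)$ on a neighborhood of $[0,1/10]$ that depends only on $d$ and $\gamma$. By Bernstein's approximation theorem, it is within $1/n$ on this interval of a polynomial $Q_1$ of degree $O(\log n)$.

Let $Q$ come from Theorem \ref{th:smooth} with $A=1$. The degree bounds for $Q$ and $Q_1$ do not depend on $\delta$. We may therefore choose $\delta$ by Lemma \ref{le:extra} with $\epsilon=\eta/3$. Applying that lemma to $Q-Q_1$ and using \eqref{eq:Phi}, we get
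\[
\log N_G=\log\Phi(0)+O(n^{-\eta/2}).
\]

At $s=0$ we have $p=1/d$, $w=1/q$, $1-w^2=d(d-2)/q^2$ and $1+\lambda_iw+qw^2=(d+\lambda_i)/q$. Substituting \eqref{eq:ihara} gives $\Phi(0)=2\Lambda_d^{n/2}\det(dI+A_G)^{-1/2}$ in the non-bipartite case. In the bipartite case, the symmetry of the spectrum and the matrix-tree theorem give $\prod_{\lambda_i\ne-d}(d+\lambda_i)=n\tau(G)$. Hence
\[
\Phi(0)=\Lambda_d^{n/2}\sqrt{\frac{2\pi q}{d(d-2)\,\tau(G)}}.
\]
This proves Theorem \ref{th:formula}. \qed

\section{CONCLUSIONS AND FUTURE WORKS}

On regular expanders of fixed degree with few short cycles, the normalized matching numbers vary smoothly all the way to perfect matchings. Counts at a positive density of unmatched vertices therefore determine $N_G$ to any fixed inverse polynomial accuracy. When the girth is at least $(1+\eta)\log_{d-1}n$, the correction to the cavity prediction is given, up to explicit factors, by a single determinant.

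Several questions remain. Our running time is polynomial for each fixed $A$, but we do not prove a bound polynomial in $n$ and $1/\epsilon$ for all $\epsilon$. Sparseness is what keeps the alternating walk from meeting itself, and we do not know whether Theorem \ref{th:alg} holds for all regular expanders of fixed degree. Regularity makes the cavity marginals linear in $s$. An extension to Erd\H{o}s--R\'enyi graphs would need control of marginals that vary from edge to edge.

\end{document}
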